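# Joint Learning and Multi-Product Pricing with Finite Resource Capacity and Time-Varying Demand: The Square-Root Rate Is Not Generic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint learning and pricing in network revenue management (NRM) when a parametric demand model changes smoothly over a season of $k$ periods. For stationary demand, the optimal regret is known to be of order $\sqrt k$ in general and polylogarithmic for well-separated models. We show that these are the two ends of an infinite scale. Suppose that $d\ge1$ time derivatives of demand along the optimal price path are needed to identify the parameters, and that the direction identified last affects the opening price. Then the optimal regret has exact order $k^{2d/(4d+1)}$. One control attains all these rates without knowing $d$, without logarithmic factors, and without nondegeneracy of the capacity constraints. For $n$ products and $q>n$ parameters that price experiments can identify at the opening, almost every small time-dependent perturbation of the model has $d=\lceil q/n\rceil-1$ at almost every parameter, and has worst-case regret polynomially below $\sqrt k$. If instead the parameters describe an unknown trend of degree $f$, capacity can raise the optimal regret to exact order $k^{2f/(2f+1)}$.

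*Key words:* network revenue management, exploration and exploitation, time-varying demand, well-separated demand models, minimax regret

## 1. Introduction

A seller has $k$ periods in which to sell $n$ products built from $m$ resources that cannot be replenished. She knows the form of the demand function but must learn its parameters from sales. In the network model of Gallego and van Ryzin (1997), demand depends on the date as well as on price: travelers who book late pay more, and arrivals follow a booking curve. Does such time variation make learning harder or easier, and by how much?

The standard measure of performance is *regret*, the revenue lost relative to a deterministic problem with known demand. Most regret bounds for NRM with a continuum of prices assume stationary demand. For parametric models, Chen, Jasin and Duenyas (2021) obtained $O(\sqrt k)$, matching the lower bound of Broder and Rusmevichientong (2012). They obtained $O(\log^2k)$ for *well-separated* models, in which a single price vector identifies all parameters, and left non-stationary demand as an open problem. For nonparametric models, the work begun by Besbes and Zeevi (2012) has reached $\sqrt k$ up to logarithms (Miao and Wang 2024, Chang et al. 2025). The rate $\sqrt k$ is also the benchmark in recent work on the value of demand information (Ao et al. 2026).

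A second stream lets parameters drift arbitrarily, with a limit on their variation and no capacity constraints (Keskin and Zeevi 2017, Javanmard 2017, Jiang and Zhao 2026). There, change is a burden because it makes old data obsolete. With capacities, arbitrary change calls for outside forecasts (Lyu and Cheung 2023).

A third stream shows that exploration can be free. It may come from inventory fluctuations in many short seasons (den Boer and Zwart 2015), from random covariates (Qiang and Bayati 2016, Bastani et al. 2021), or from offline data (Bu et al. 2022). In these models the useful variation is present from the start. Within one long season, the optimal price moves by only $O(t/k)$ during the first $t$ periods, so free information arrives late. We know of no earlier work that determines the optimal regret of NRM in this regime. Table 1 summarizes our results.

**Table 1. Regret in parametric NRM with a continuum of prices**

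| Demand model | Regret | Source |
|---|---|---|
| Stationary, general | $O(\sqrt k)$, tight | Chen et al. (2021) |
| Stationary, well-separated | $O(\log^2k)$ | Chen et al. (2021) |
| Time-varying, separation order $d\ge 1$ | $\Theta(k^{2d/(4d+1)})$ | Theorem 2 |
| Time-varying, generic, $q>n$ parameters | as above, with $d=\lceil q/n\rceil-1$ | Theorem 3 |
| Logit, one scarce resource, discount rate $\varepsilon$ | $\Theta(\min\{\sqrt k,(k/\varepsilon)^{2/5}\})$ | Example 1 |
| Unknown trend of degree $f\ge1$ | $\Theta(k^{2f/(2f+1)})$ | Theorem 4 |

*The lower bounds of Theorems 2 and 4 require that the hard-to-learn direction affect the opening price.*

**Our contributions.**

1. We propose *Seasonal Self-adjusting Control* (SSC). Its regret at every parameter is bounded by an explicit functional of the information along the optimal price path (Theorem 1).
2. We extend well-separatedness to a *separation order* $d\in\{0,1,\dots,\infty\}$. For $d\ge1$ we prove matching upper and lower bounds, with exponents $2/5,\,4/9,\,6/13,\dots$ increasing to $1/2$ (Theorem 2).
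3. We show that for generic models the exponent depends only on the number of parameters per product. Even the worst-case regret is generically polynomially below $\sqrt k$ (Theorem 3).
4. We find the optimal rate when the trend itself is unknown. The exponents are $2/3,\,4/5,\dots$, and the lower bound arises from the capacity constraints (Theorem 4).

## 2. Problem Formulation

**Notation.** We write $|\cdot|$ for the Euclidean and spectral norms. Positive constants $c$ and $M$ may change from line to line and never depend on $k$.

**The model.** The consumption matrix $A\in\mathbb R_+^{m\times n}$ has no zero row. Initial capacities are $kC$, where $C\in\mathbb R^m_{++}$. Period $t\in\{1,\dots,k\}$ has date $s_t=t/k$.

In each period the seller posts a price $p_t$ in a compact box $\mathcal P\subset\mathbb R^n$, or a turn-off price $p^\infty$ that stops all sales. The demand $D_t$ is zero or a unit coordinate vector. Given the past and $p_t\in\mathcal P$, its mean is $\lambda(p_t,s_t;\theta)$. Let $\Delta_t$ be $D_t$ minus this mean.

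The function $\lambda$ is known. The unknown $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^q$ with nonempty interior, scaled to have diameter at most one. A possibly randomized control is *admissible* if it is non-anticipating and $\sum_tAD_t\le kC$ almost surely.

**A1.** *The function $\lambda$ is real-analytic on a neighborhood of $\mathcal P\times[0,1]\times\Theta$. On this compact set, each $\lambda_i$ and $1-\sum_i\lambda_i$ are positive, and the Jacobian $J=\partial_p\lambda$ is nonsingular.*

**The deterministic formulation and performance metric.** Over price paths in $\mathcal P\cup\{p^\infty\}$, define

$$V(\theta)=\sup\Big\{\int_0^1p(s)^\top\lambda(p(s),s;\theta)\,ds:\ \int_0^1A\lambda(p(s),s;\theta)\,ds\le C\Big\}.$$

The regret of a control $\pi$ is $\rho^\pi(k;\theta)=kV(\theta)-\mathbf E_\theta^\pi\sum_tp_t^\top D_t$.

For a path $p^*(s;\theta)$ and multipliers $\mu(\theta)\in\mathbb R^m_+$, write

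$$z(\theta)=A^\top\mu(\theta),\qquad x^*(s;\theta)=\lambda(p^*(s;\theta),s;\theta),\qquad X(\theta)=\int_0^1x^*(s;\theta)\,ds.$$

The *margin* is $r(p,s;\theta)=(p-z(\theta))^\top\lambda(p,s;\theta)$. Its value at $p^*(s;\theta)$ is $r^*(s;\theta)$.

**A2.** *There are $\underline v,\phi>0$ such that every $\theta\in\Theta$ has a path and multipliers satisfying, for all $s$:*

*(i) $AX(\theta)\le C$ and $\mu(\theta)^\top(C-AX(\theta))=0$;*

*(ii) the ball of radius $\phi$ around $p^*(s;\theta)$ lies in $\mathcal P$;*

*(iii) $r^*(s;\theta)\ge\underline v$, and $r^*(s;\theta)-r(p,s;\theta)\ge\underline v|p-p^*(s;\theta)|^2$ for all $p\in\mathcal P$.*

By weak duality, $p^*$ is optimal and $V(\theta)=\int_0^1r^*ds+\mu^\top C$. Assumption A2 holds under the usual conditions that revenue is strongly concave in demand and that optimal prices are interior and profitable. It requires neither unique multipliers nor strict complementarity.

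**Exploration prices.** In Sections 3 and 4, price experiments at the opening of the season can identify $\theta$.

**A3.** *There are $\tilde p^1,\dots,\tilde p^\ell\in\mathcal P$ and $c_e>0$ such that, for all $\theta,\vartheta\in\Theta$,*
$$\max_i|\lambda(\tilde p^i,0;\vartheta)-\lambda(\tilde p^i,0;\theta)|\ge c_e|\vartheta-\theta|.$$

## 3. General Demand Function Family

### 3.1. Information along the optimal path

Let
$$F(s;\theta)=(\partial_\theta\lambda)(p^*(s;\theta),s;\theta)\in\mathbb R^{n\times q}$$
be the sensitivity of demand to the parameters, with the price held at its optimal value. For $0<\sigma\le1/2$, define

$$\gamma(\sigma;\theta)=\min_{\sigma\le a\le1/2}\ \min_{|u|=1}\ \frac1a\int_a^{2a}|F(s;\theta)u|^2ds,\qquad \Gamma_k(\theta)=\sum_{t=1}^{\lfloor k/2\rfloor}\frac1{\sqrt t+t\,\gamma(t/k;\theta)}.$$

The function $\gamma$ is nondecreasing in $\sigma$. It measures the information per period that optimal prices supply from date $\sigma$ onward. In $\Gamma_k$, the term $t\gamma$ is free information, and $\sqrt t$ is the amount worth buying through experiments when none is free.

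### 3.2. Seasonal Self-adjusting Control (SSC)

The control uses four constants that depend only on the known family. They exist by Lemma EC.1 and the inverse function theorem.

- $\Lambda\ge1$ satisfies, for all $s$ and all $\theta_1,\theta_2,\theta_3\in\Theta$,
$$|(\partial_\theta\lambda)(p^*(s;\theta_1),s;\theta_2)-F(s;\theta_3)|\le\Lambda\max\{|\theta_1-\theta_3|,|\theta_2-\theta_3|\}.\tag{1}$$
- $\psi>0$ is such that, whenever $|y|\le\psi$, some $p\in\mathcal P$ with $|p-p^*(s;\theta)|\le M|y|$ solves $\lambda(p,s;\theta)=x^*(s;\theta)-y$.
- $\bar s\in(0,1/2]$ satisfies $\bar s\sup|\partial_s\partial_\theta\lambda|\le c_e/2$.
- $K=\max\{1,\,8n(1+5\Lambda)^2/c_e^2\}$.

Let $t_j=2^j$. *Segment* $j$ consists of periods $t_j+1,\dots,t_{j+1}$. Put

$$\gamma_j(\theta)=\gamma(t_j/k;\theta),\qquad b_j(\theta)=\frac1{t_j^{-1/2}+\gamma_j(\theta)},\qquad B_j(\theta)=\sum_{i=0}^jb_i(\theta).$$

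Let $j_0$ be the least $j$ with $\sqrt{t_j}\ge14K\ell$, and $j_1$ the largest with $t_{j+1}\le\bar sk$. If $j_1<j_0$, then $k$ is bounded and any admissible control may be used.

A *cycle* posts each exploration price once. After $L$ cycles, the *pilot estimate* $\tilde\theta(L)$ minimizes over $\vartheta\in\Theta$
$$\max_{i\le\ell}\Big|\sum_{t\text{ in which a cycle posted }\tilde p^i}\big(D_t-\lambda(\tilde p^i,s_t;\vartheta)\big)\Big|.$$
All ties are broken measurably.

---

**Seasonal Self-adjusting Control (SSC)**

**Stage 1 (Learning).** Post any price in $\mathcal P$ up to period $t_{j_0}$, and pick any $\theta^\sharp_{j_0-1}\in\Theta$. Let $L$ count the cycles run so far. For $j=j_0,\dots,j_1$:

a. *(Exploration)* If $L=0$, run one cycle. While $L<KB_j(\tilde\theta(L))$, run $L$ more cycles. Then set $\tilde\theta_j=\tilde\theta(L)$ and
$$\Theta_j=\Big\{\vartheta\in\Theta:|\vartheta-\tilde\theta_j|\le\sqrt{\gamma_j(\tilde\theta_j)}\big/(2\Lambda)\Big\}.$$

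b. *(Exploitation)* Let $\hat\theta_j$ be the projection of $\theta^\sharp_{j-1}$ onto $\Theta_j$. Post $p^*(s_t;\hat\theta_j)$ in the set $\mathcal T_j$ of remaining periods of the segment.

c. *(Re-estimation)* Put $F_t=F(s_t;\tilde\theta_j)$ and $G_j=\sum_{t\in\mathcal T_j}F_t^\top F_t$. If $G_j$ is singular, set $\theta^\sharp_j=\tilde\theta_j$. Otherwise let $\theta^\sharp_j$ minimize over $\vartheta\in\Theta_j$
$$\Big|G_j^{-1/2}\sum_{t\in\mathcal T_j}F_t^\top\big(D_t-\lambda(p_t,s_t;\vartheta)\big)\Big|.$$

**Stage 2 (Self-adjustment).** Put $\tau=t_{j_1+1}$, $\hat\theta=\theta^\sharp_{j_1}$ and $\hat x_t=x^*(s_t;\hat\theta)$. For $t=\tau,\dots,k-1$, compute
$$y_t=\frac1{k-t}\sum_{v\le t}(D_v-\hat x_v).$$
If $|y_\tau|,\dots,|y_t|\le\psi$, post in period $t+1$ the price nearest to $p^*(s_{t+1};\hat\theta)$ that solves $\lambda(p,s_{t+1};\hat\theta)=\hat x_{t+1}-y_t$. Otherwise post $p^*(s_{t+1};\hat\theta)$.

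**Stock-out rule.** In either stage, once some resource $i$ has fewer than $\max_jA_{ij}$ units left, post $p^\infty$ for the rest of the season.

---

Since $B_j\le3.5\sqrt{t_j}$, at most $7K\sqrt{t_j}$ cycles are run through segment $j$. Step a therefore takes at most half of the segment. The control solves the deterministic problem $O(\log k)$ times.

Why does SSC keep exploring after the optimal path appears informative? A wrong estimate can predict an informative path and still fit the sales observed on that path. Step a makes total exploration proportional to the total loss predicted so far. This makes such traps rare enough, and it costs no logarithmic factor. The pilot estimate only locates the right neighborhood. Within that neighborhood, Step c obtains precision from ordinary sales.

**Theorem 1 (Regret of SSC).** *Under A1–A3, there is $M$ such that $\rho^{SSC}(k;\theta)\le M\,\Gamma_k(\theta)$ for all $\theta\in\Theta$ and $k\ge2$.*

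The capacity constraints enter the proof only through the next lemma. Let
$$Q_t(\theta)=\sum_{v\le t}|p_v-p^*(s_v;\theta)|^2,$$
where a period with price $p^\infty$ contributes 1.

**Lemma 1 (Cost of self-adjustment).** *Assume A1–A2 and $k\ge2$. Suppose a control posts prices in $\mathcal P$ up to a fixed period $\tau\le k/2$, forms an estimate $\hat\theta\in\Theta$, and then runs Stage 2, all subject to the stock-out rule. Then*
$$\rho(k;\theta)\le M\big(\mathbf EQ_\tau(\theta)+k\,\mathbf E|\hat\theta-\theta|^2+\log k\big).$$
*The expectations on the right refer to the process in which the stock-out rule is ignored.*

Taking $\tau=0$ and $\hat\theta=\theta$ shows that a seller who knows $\theta$ has regret $O(\log k)$. All polynomial rates below are therefore the same against the optimal control for known demand.

**Remark 1.** Stage 2 is a form of the self-adjusting rule of Jasin (2014). Its robustness to estimation error is the central observation of Chen et al. (2019, 2021). The information target $\sqrt t$ comes from den Boer and Zwart (2014) and Keskin and Zeevi (2014). The new part of SSC is Stage 1.

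## 4. Demand Function Family Separated over Time

### 4.1. Separation order

The *separation order* $d(\theta)$ is the least $d\ge0$ such that the stacked matrix
$$\big[F(0;\theta);\ \partial_sF(0;\theta);\ \dots;\ \partial_s^dF(0;\theta)\big]$$
has rank $q$. It is $\infty$ if there is no such $d$. This is the observability rank condition of control theory (Silverman and Meadows 1967), applied along the optimal price path.

A stationary model has constant $F$, so its order is $0$ or $\infty$. Well-separated models have order $0$, and then $\Gamma_k=O(\log k)$. In all cases $\Gamma_k\le\sqrt{2k}$.

Call a unit vector $u$ *hidden* at $\theta$ if $\partial_s^iF(0;\theta)u=0$ for all $i<d(\theta)$. Such a vector always exists. Call $\theta$ *price-relevant* if it is interior to $\Theta$ and some hidden $u$ satisfies
$$\liminf_{h\downarrow0}\frac{|p^*(0;\theta+hu)-p^*(0;\theta)|}{h}>0.\tag{2}$$
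A lower bound needs some condition of this kind, because a parameter that does not affect prices need not be learned.

Put $\alpha(d)=2d/(4d+1)$ and $\alpha(\infty)=1/2$.

**Theorem 2 (Rate-optimality of SSC).** *Assume A1–A3, and let $d=d(\theta)\in\{1,2,\dots,\infty\}$.*

*(a) There are a neighborhood $U$ of $\theta$ in $\Theta$ and a constant $M$ such that $\sup_{\vartheta\in U}\rho^{SSC}(k;\vartheta)\le Mk^{\alpha(d)}$ for all $k\ge2$.*

*(b) If $\theta$ is price-relevant, there are $c>0$ and $\vartheta_k\to\theta$ such that, for all large $k$ and every admissible $\pi$,*
$$\max\{\rho^\pi(k;\theta),\rho^\pi(k;\vartheta_k)\}\ge c\,k^{\alpha(d)}.$$

*In that case the minimax regret over every small enough neighborhood of $\theta$ has exact order $k^{\alpha(d)}$.*

To see where the exponent comes from, note that by period $t$ the free information in a hidden direction has order $t(t/k)^{2d}$. It overtakes $\sqrt t$ at $t=k^{4d/(4d+1)}$. Until then the seller faces what is in effect a stationary problem, and she pays the square root of its length.

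### 4.2. The generic order

Take any family satisfying A1–A3, stationary or not, with $q>n$. Put
$$d^*=\lceil q/n\rceil-1,\qquad \bar d=\lceil2q/n\rceil-1.$$
We perturb the scale and location of customers' valuations:
$$\lambda^\xi(p,s;\theta)=\lambda\Big(e^{\beta_*+\zeta^\top\theta}\Big[p-\sum_{i=0}^{\bar d}s^i(\beta_i+\Xi_i\theta)\Big],\,s;\,\theta\Big).$$
The vector $\xi$ collects $\beta_*\in\mathbb R$, $\zeta\in\mathbb R^q$, $\beta_i\in\mathbb R^n$ and $\Xi_i\in\mathbb R^{n\times q}$. It is part of the known model.

**Theorem 3 (Generic regret).** *There is $\varepsilon_0>0$ such that $\lambda^\xi$ satisfies A1–A3 whenever $|\xi|<\varepsilon_0$. For Lebesgue-almost every such $\xi$:*

*(a) Almost every $\theta\in\Theta$ has order $d^*$ and is price-relevant. The local minimax regret there has exact order $k^{\alpha(d^*)}$.*

*(b) Every $\theta\in\Theta$ has order at most $\bar d$. Hence $\sup_{\theta\in\Theta}\rho^{SSC}(k;\theta)=O(k^{\alpha(\bar d)})$, where $\alpha(\bar d)<1/2$.*

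In particular, a generic model with two parameters per product has optimal regret of order $k^{2/5}$ at almost every parameter, on any network. The count behind (b) is of the type used for generic observability (Aeyels 1981).

### 4.3. Two standard families

The following claims are proved in EC.6.

**Example 1 (Logit demand with discounting).** Each of $n\ge2$ products uses one unit of a single resource. At nominal prices $w$, demand is stationary:
$$\lambda_i=\frac{e^{a_i-b_iw_i}}{1+\sum_le^{a_l-b_lw_l}},\qquad\theta=(a,b),\quad b_i>0.$$
Revenue is discounted at rate $\varepsilon\in[0,1]$ per season, so the present-value price is $p=e^{-\varepsilon s}w$. Suppose that, for all $\theta$ and $\varepsilon$, the optimal path is interior to $\mathcal P$ and the resource has a positive shadow price. Then the minimax regret over $\Theta$ has exact order
$$\min\{\sqrt k,\ (k/\varepsilon)^{2/5}\},$$
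uniformly in $\varepsilon$. Any fixed positive discount rate thus lowers the exponent from $1/2$ to $2/5$. The gain begins when $\varepsilon$ exceeds order $k^{-1/4}$.

**Example 2 (Linear demand with a known seasonal term).** Let $\lambda=a+w(s)-Hp$ satisfy A1–A3, with $\theta=(a,H)$. Suppose that $w'(0),\dots,w^{(n)}(0)$ are linearly independent. Then every $\theta$ has order $n$, and SSC has worst-case regret $O(k^{2n/(4n+1)})$ on any network.

This rate is optimal if, at some interior $\theta$, the vector $H^{-\top}\omega$ is outside the span of the binding rows of $A$. Here $\omega\ne0$ is orthogonal to the first $n-1$ derivatives of $p^*$ at $s=0$.

## 5. Demand Function Family with an Unknown Trend

Assumption A3 fails when some parameters describe how demand will change, since these have no effect at $s=0$. For an integer $f\ge1$, we replace it as follows.

**A3($f$).** *There are $\tilde p^1,\dots,\tilde p^\ell\in\mathcal P$ and $c_e>0$ such that, for all $\theta,\vartheta\in\Theta$,*
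$$\max_{i\le\ell,\ 0\le l\le f}|\partial_s^l\lambda(\tilde p^i,0;\vartheta)-\partial_s^l\lambda(\tilde p^i,0;\theta)|\ge c_e|\vartheta-\theta|.$$

**Theorem 4 (Cost of an unknown trend).** *Assume A1, A2 and A3($f$).*

*(a) There is an admissible control whose regret is at most $Mk^{2f/(2f+1)}$ for all $\theta\in\Theta$.*

*(b) Suppose that some $\theta,\vartheta\in\Theta$ have $p^*(0;\theta)\ne p^*(0;\vartheta)$, while $\partial_s^l\lambda(\cdot,0;\theta)=\partial_s^l\lambda(\cdot,0;\vartheta)$ for $0\le l<f$. Then, for all large $k$, every admissible control has regret at least $ck^{2f/(2f+1)}$ at $\theta$ or at $\vartheta$.*

The hypothesis of (b) requires a positive shadow price at $\theta$ or $\vartheta$. Without one, the opening price depends only on opening demand.

**Example 3 (Unknown booking curve).** Let $\lambda=(\theta_0+\theta_1s+\dots+\theta_fs^f)\lambda^0(p)$ satisfy A1–A2, with $\lambda^0$ known. Then A3($f$) holds with one exploration price. Take an interior $\theta$ with $\mu(\theta)\ne0$, and obtain $\vartheta$ by slightly raising $\theta_f$.

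The first-order condition $z=p^*+J^{-\top}x^*$ does not involve the market size. Equal opening prices would therefore give equal $z$, and hence equal price paths. Under $\vartheta$, that path would violate a binding constraint. So (b) applies.

An unknown constant market size is the standard example of well-separated demand. Adding an unknown linear trend raises its optimal regret to order $k^{2/3}$.

## 6. Closing Remarks

The two known regimes of stationary parametric NRM are the orders $0$ and $\infty$ of a single scale. Generic time variation places a model of the kind in Section 4.2 strictly between them. Time variation helps when it moves prices in a way that reveals the parameters. It hurts when it must be forecast in order to ration capacity.

The rates are asymptotic, and Example 1 shows how weak time variation delays the improvement. We have not determined the leading constants, or the optimal rate at parameters that are not price-relevant. We also make no claim about the computational cost of the estimators for nonlinear families.

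---

# Appendix

The constants in Lemma 1, Theorem 1 and Lemma EC.2 are uniform in $\theta$. Apart from the constants named in those statements, they depend only on the dimensions, $A$, $\mathcal P$, the constants in A2–A3, the lower bound on the probabilities in A1, and bounds on $J^{-1}$ and on the derivatives of $\lambda$ up to order three.

## EC.1. Stability of the Deterministic Problem

**Lemma EC.1.** *Assume A1–A2.*

*(a) The map $z$ is Lipschitz. The path $p^*(s;\theta)$ is analytic in $s$. For each $i\ge0$, $\partial_s^ip^*(s;\theta)$ is bounded and Lipschitz in $\theta$, uniformly in $s$.*

*(b) $z(\theta)^\top(X(\theta)-X(\vartheta))\le M|\vartheta-\theta|^2$ for all $\theta,\vartheta\in\Theta$.*

*(c) For fixed $\theta$ and all $\vartheta$ close enough to it, $(z(\vartheta)-z(\theta))^\top(X(\vartheta)-X(\theta))=0$.*

*Proof.* Write $p,x,z,\mu,X$ for the optimal quantities at $\theta$, and use bars for those at $\vartheta$. Put $h=|\vartheta-\theta|$. The function $e(\cdot)=\lambda(\cdot,s;\vartheta)-\lambda(\cdot,s;\theta)$ has $C^1$ norm at most $Mh$ on $\mathcal P$.

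The first-order condition is $z=p+J^{-\top}x$. So $z$ is bounded, and for every $s$,
$$|\bar z-z|\le M(|\bar p(s)-p(s)|+h).\tag{EC.1}$$
Add the growth inequality of A2(iii) at $\theta$, evaluated at $\bar p$, to the one at $\vartheta$, evaluated at $p$. Rearranging gives
$$2\underline v|\bar p-p|^2+(\bar z-z)^\top(\bar x-x)\le(\bar p-z)^\top e(\bar p)-(p-\bar z)^\top e(p)\le Mh(|\bar p-p|+|\bar z-z|).\tag{EC.2}$$
By A2(i),
$$(\bar z-z)^\top(\bar X-X)=\mu^\top(C-A\bar X)+\bar\mu^\top(C-AX),$$
and both terms are nonnegative.

Integrate (EC.2) and use (EC.1). The $L^2$ norm of $\bar p-p$ satisfies $\|\bar p-p\|^2\le Mh(\|\bar p-p\|+h)$, so it is at most $Mh$. Then (EC.1) gives $|\bar z-z|\le Mh$. Since $|\bar x-x|\le M(|\bar p-p|+h)$, (EC.2) now gives $|\bar p(s)-p(s)|\le Mh$ for each $s$. The integrated inequality also gives $z^\top(X-\bar X)=\mu^\top(C-A\bar X)\le Mh^2$, which is (b).

As a unique maximizer, $p^*$ is continuous in $s$. By A2(iii), $W=-\nabla_p^2r\succeq2\underline vI$ at $p^*$. The implicit function theorem makes $p^*$ analytic in $s$. It also expresses each $s$-derivative as a smooth function of $(p^*,s,\theta,z)$ on the open set where $W$ is invertible. These arguments stay in a compact subset of that set and are Lipschitz in $\theta$. This proves (a).

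For (c), take any sequence $\vartheta\to\theta$, and pass to a subsequence with a common set $\mathcal B$ of binding constraints. By continuity, these constraints also bind at $\theta$, and $z(\theta)$ lies in the span of their rows. So $\bar z-z$ is in this span and $\bar X-X$ is orthogonal to it. Hence no sequence of counterexamples converges to $\theta$. ∎

## EC.2. Proof of Lemma 1

We first ignore the stock-out rule. Put $h=|\hat\theta-\theta|$, $S_t=\sum_{v\le t}D_v$ and $\mathcal R=\mathbf EQ_\tau+k\mathbf Eh^2+\log k$.

**Step 1: the corrections are small.** By Lemma EC.1(a) and Cauchy–Schwarz,
$$(k-\tau)|y_\tau|\le\Big|\sum_{v\le\tau}\Delta_v\Big|+M\sqrt{\tau Q_\tau}+M\tau h.$$
So $k\mathbf E|y_\tau|^2\le M\mathcal R$.

Let $\nu$ be the first $t\in[\tau,k-1]$ with $|y_t|>\psi$, or $k-1$ if there is none. For $\tau\le t<\nu$, we have $D_{t+1}=\hat x_{t+1}-y_t+e_{t+1}+\Delta_{t+1}$ with $|e_{t+1}|\le Mh$. Therefore
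$$y_{t+1}=y_t+\frac{\Delta_{t+1}+e_{t+1}}{k-t-1}.$$
Orthogonality of martingale differences gives, for $\tau\le t\le k-1$,
$$\mathbf E|y_{t\wedge\nu}|^2\le M\Big(\mathbf E|y_\tau|^2+\frac1{k-t}+\mathbf Eh^2\Big(1+\log\frac k{k-t}\Big)^2\Big).$$
The last squared factor sums to $O(k)$. Hence $\sum_t\mathbf E|y_{t\wedge\nu}|^2\le M\mathcal R$.

If $\nu\le t\le k-2$, then $|y_{t\wedge\nu}|>\psi$. It follows that $\mathbf E(k-\nu)\le M\mathcal R$.

For $\tau\le t<\nu$, the price error in period $t+1$ is at most $M(|y_t|+h)$. Also $|y_\nu|\le M$, so $|\sum_{v\le k}(D_v-\hat x_v)|\le M(k-\nu)$. Finally, $\sum_{v\le k}\hat x_v=kX(\hat\theta)+O(1)$. These facts give
$$\mathbf EQ_k\le M\mathcal R,\qquad\mathbf E|S_k-kX(\hat\theta)|\le M\mathcal R.\tag{EC.3}$$

**Step 2: revenue.** Since $\mu^\top C=z^\top X(\theta)$,
$$kV(\theta)-\mathbf E\sum_tp_t^\top D_t=\mathbf E\sum_t\big[r^*(s_t)-r(p_t,s_t)\big]+z^\top\big(kX(\theta)-\mathbf ES_k\big)+O(1).$$
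The first term is at most $M\mathbf EQ_k$, because $p^*$ is an interior maximizer. The second is at most $M\mathcal R$ by (EC.3) and Lemma EC.1(b).

**Step 3: stock-outs.** Let $\tau_0$ be the number of periods completed when the stock-out rule first applies, with $\tau_0=k$ if it never does. The processes with and without the rule agree up to $\tau_0$.

If $\tau_0<k$, let $i$ be a resource that triggers the rule. Since $AX(\hat\theta)\le C$, the process without the rule satisfies
$$A_i(S_k-S_{\tau_0})\le A_iS_k-kC_i+M\le M|S_k-kX(\hat\theta)|+M.$$
By A1, the left side has conditional mean at least $c(k-\tau_0)$ given the history up to $\tau_0$. So $\mathbf E(k-\tau_0)\le M\mathcal R$. The rule loses at most $M(k-\tau_0)$ in revenue. ∎

## EC.3. Proof of Theorem 1

Since $\gamma$ is bounded, $\Gamma_k\ge c\log k$. We may therefore assume $j_1\ge j_0$. We ignore the stock-out rule and bound the terms of Lemma 1. Functions written without an argument are evaluated at the true $\theta$.

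Put $B=B_{j_1}$. By monotonicity of $\gamma$, the terms of $\Gamma_k$ with $t_i/2<t\le t_i$ sum to at least $b_i/2$. Hence $c\le b_0\le B\le2\Gamma_k$.

By (1), $\sqrt{\gamma_i}$ is a minimum of $\Lambda$-Lipschitz functions of $\theta$. So both $\sqrt{\gamma_i}$ and $b_i^{-1/2}=(t_i^{-1/2}+\gamma_i)^{1/2}$ are $\Lambda$-Lipschitz.

**Step 1: the pilot estimate.** Put $c_1=c_e^2/(8n)$. We claim that, for all $L_0\ge0$ and $x>0$,
$$\mathbb P\big(\text{some count }L\ge L_0\text{ is reached with }|\tilde\theta(L)-\theta|\ge x\big)\le2n\ell\,e^{-c_1L_0x^2}.\tag{EC.4}$$

Let $N_i(L)$ be the sum of $\Delta_t$ over the periods with price $\tilde p^i$ in the first $L$ cycles. All cycles occur at dates at most $\bar s$. So the average of $\lambda(\tilde p^i,s_t;\vartheta)-\lambda(\tilde p^i,s_t;\theta)$ over these periods is within $c_e|\vartheta-\theta|/2$ of its value at $s=0$. Comparing the pilot criterion at $\tilde\theta(L)$ and at $\theta$, and using A3, gives
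$$|\tilde\theta(L)-\theta|\le\frac{4\max_i|N_i(L)|}{c_eL}.$$

An error of at least $x$ thus forces $N(L)\ge aL$ for one of the $2n\ell$ signed coordinates $N$ of the $N_i$, where $a=c_ex/(4\sqrt n)$. By Hoeffding's lemma, $\exp(4aN(L)-2a^2L)$, stopped at the last cycle, is a supermartingale. On the event in question it reaches $\exp(2a^2L_0)$. The maximal inequality and a union bound prove (EC.4).

**Step 2: total exploration.** Each $b_i^{-1/2}$ is at least $B^{-1/2}$. So $|\vartheta-\theta|\le B^{-1/2}/(2\Lambda)$ implies $b_i(\vartheta)\le4b_i$ for every $i\le j_1$.

The count is doubled from $L$ only if $L<KB_{j_1}(\tilde\theta(L))$. For $L\ge4KB$, this requires $|\tilde\theta(L)-\theta|>B^{-1/2}/(2\Lambda)$. Let $L_j$ be the count after Step a of segment $j$. By (EC.4),
$$\mathbf EL_{j_1}\le1+8KB+\sum_{L\in\{1,2,4,\dots\}}2n\ell L\,e^{-c_1L/(4\Lambda^2B)}\le MB.\tag{EC.5}$$

**Step 3: the set $\Theta_j$ rarely misses $\theta$.** Put
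$$e_j=|\tilde\theta_j-\theta|\le1,\qquad x_j=\max\{t_j^{-1/4},\sqrt{\gamma_j}/(3\Lambda)\}.$$
Let $x_j\le x\le1$, and suppose that $x\le e_j<2x$. For every $i\le j$ with $t_i\ge x^{-4}$,
$$b_i(\tilde\theta_j)^{-1/2}\le t_i^{-1/4}+\sqrt{\gamma_j}+2\Lambda x\le(1+5\Lambda)x.$$
There are at least $\log_2(t_jx^4)\ge\log(t_jx^4)$ such $i$. The stopping rule and the choice of $K$ therefore give
$$L_j\ge KB_j(\tilde\theta_j)\ge\frac{\log(t_jx^4)}{c_1x^2}.$$
By (EC.4),
$$\mathbb P(x\le e_j<2x)\le\frac{2n\ell}{t_jx^4}.$$
Summing over $x=x_j,2x_j,4x_j,\dots$ yields $\mathbf E[e_j^2;\,e_j\ge x_j]\le M/(t_jx_j^2)$.

If $\theta\notin\Theta_j$, then $2\Lambda e_j>\sqrt{\gamma_j}-\Lambda e_j$, so $e_j>\sqrt{\gamma_j}/(3\Lambda)$. If also $e_j<x_j$, then $x_j=t_j^{-1/4}$ and $e_j^2\le1/(t_jx_j^2)$. Since $x_j^{-2}\le(1+9\Lambda^2)b_j$, we obtain
$$\mathbf E[e_j^2;\,\theta\notin\Theta_j]\le Mb_j/t_j.\tag{EC.6}$$
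On this event, every point of $\Theta_j$ is within $2e_j$ of $\theta$.

**Step 4: re-estimation.** Condition on the history at the end of Step a of segment $j$, and suppose that $\theta\in\Theta_j$. Put $\tilde\gamma=\gamma_j(\tilde\theta_j)$. The Lipschitz bound gives $\gamma_j\le\frac94\tilde\gamma$.

The set $\mathcal T_j$ omits at most $7K\ell\sqrt{t_j}$ periods of the segment. Comparing the sum with an integral therefore gives
$$G_j\succeq(t_j\tilde\gamma-M_1\sqrt{t_j})I$$
for a constant $M_1\ge1$.

*Case 1: $\tilde\gamma\le2M_1t_j^{-1/2}$.* Both $\theta^\sharp_j$ and $\theta$ lie in $\Theta_j$. So $|\theta^\sharp_j-\theta|^2\le\tilde\gamma\le Mt_j^{-1/2}\le Mb_j/t_j$.

*Case 2: $\tilde\gamma>2M_1t_j^{-1/2}$.* Now $G_j\succeq\frac12t_j\tilde\gamma I$. Let $Z=G_j^{-1/2}\sum_{\mathcal T_j}F_t^\top\Delta_t$. The $F_t$ are fixed by the conditioning, and each $\Delta_t$ has covariance at most $I$. So the conditional mean of $|Z|^2$ is at most $q$.

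The convex set $\Theta_j$ contains $\theta$, $\hat\theta_j$ and $\theta_j^\sharp$. By (1),
$$\lambda(p_t,s_t;\theta^\sharp_j)-\lambda(p_t,s_t;\theta)=F_t(\theta^\sharp_j-\theta)+R_t,\qquad|R_t|\le\tfrac12\sqrt{\tilde\gamma}\,|\theta^\sharp_j-\theta|.$$
The definition of $G_j$ gives $|G_j^{-1/2}\sum F_t^\top R_t|\le(\sum|R_t|^2)^{1/2}$. Comparing the criterion of Step c at $\theta^\sharp_j$ and at $\theta$, we find
$$\Big(\frac1{\sqrt2}-\frac12\Big)\sqrt{t_j\tilde\gamma}\,|\theta^\sharp_j-\theta|\le2|Z|.$$
So the conditional mean of $|\theta^\sharp_j-\theta|^2$ is at most $M/(t_j\tilde\gamma)\le Mb_j/t_j$.

Together with (EC.6), the two cases prove
$$\mathbf E|\theta^\sharp_j-\theta|^2\le Mb_j/t_j.\tag{EC.7}$$

**Step 5: summation.** If $\theta\in\Theta_j$, projection onto $\Theta_j$ does not increase the distance to $\theta$. So (EC.6) and (EC.7) give $t_j\mathbf E|\hat\theta_j-\theta|^2\le M(b_{j-1}+b_j)$ for $j>j_0$. By Lemma EC.1(a) and (EC.5),
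$$\mathbf EQ_\tau\le M\Big(t_{j_0+1}+\mathbf EL_{j_1}+\sum_{j=j_0+1}^{j_1}t_j\mathbf E|\hat\theta_j-\theta|^2\Big)\le MB.$$
Since $t_{j_1}>\bar sk/4$, (EC.7) also gives $k\mathbf E|\hat\theta-\theta|^2\le MB$. Lemma 1 completes the proof. ∎

## EC.4. Proof of Theorem 2

**Part (a).** The case $d=\infty$ follows from $\Gamma_k\le\sqrt{2k}$. Let $d$ be finite. By Lemma EC.1(a), the smallest singular value of the stacked matrix is bounded below for $\vartheta$ near $\theta$.

Use Taylor's formula and the equivalence of norms on polynomials of degree $d$ on $[1,2]$. There is $a_0>0$ such that, for $a\le a_0$, $|u|=1$ and $\vartheta$ near $\theta$,
$$\Big(\frac1a\int_a^{2a}|F(s;\vartheta)u|^2ds\Big)^{1/2}\ge c\max_{i\le d}a^i|\partial_s^iF(0;\vartheta)u|-Ma^{d+1}\ge c'a^d.$$
For $a\in[a_0,1/2]$, the left side is positive at $\theta$, because $F(\cdot;\theta)u$ is analytic and not identically zero. By compactness it is bounded below near $\theta$.

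Thus $\gamma(\sigma;\vartheta)\ge c\sigma^{2d}$ on a neighborhood $U$. For $d=0$ this gives $\Gamma_k\le M\log k$. For $d\ge1$, split the sum at $t=k^{2\alpha(d)}$:
$$\Gamma_k(\vartheta)\le\sum_{t\le k^{2\alpha(d)}}t^{-1/2}+Mk^{2d}\sum_{t>k^{2\alpha(d)}}t^{-2d-1}\le Mk^{\alpha(d)}.$$
Theorem 1 now gives (a).

**Part (b).** We use a two-point argument. As in Broder and Rusmevichientong (2012), information from price deviations is charged to regret.

**Lemma EC.2.** *Assume A1–A2. Let $\pi$ be admissible, $\theta,\vartheta\in\Theta$, $1\le t\le k$ and $\delta\in(0,1]$. Suppose that $|p^*(s_v;\vartheta)-p^*(s_v;\theta)|\ge\delta$ for all $v\le t$. Let $\bar\rho$ be the larger of the regrets at $\theta$ and $\vartheta$.*

*(a) If $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_\vartheta)\le M_0$ for the laws of the first $t$ periods, then $\bar\rho\ge\underline v\,t\delta^2e^{-M_0}/16-M$.*

*(b) Suppose that $\vartheta=\theta+t^{-1/4}u$ with $|u|=1$, that $\delta=\kappa t^{-1/4}$, and that $\sum_{v\le t}|F(s_v;\theta)u|^2\le M_0\sqrt t$. Then $\bar\rho\ge c\sqrt t-M$, where $c$ depends also on $\kappa$ and $M_0$.*

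*Proof.* Set $r(p^\infty,s)=0$. By admissibility, $\mathbf E\sum_vp_v^\top D_v\le\mathbf E\sum_vr(p_v,s_v)+k\mu^\top C$. With A2(iii), this gives
$$\rho^\pi(k;\theta)\ge\underline v\,\mathbf E_\theta Q_t(\theta)-M,\tag{EC.8}$$
and likewise at $\vartheta$.

On every path, $Q_t(\theta)+Q_t(\vartheta)\ge t\delta^2/2$. The Bretagnolle–Huber inequality (Tsybakov 2009, Lemma 2.6) states that $\mathbb P_\theta(\mathcal E)+\mathbb P_\vartheta(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $\mathcal E$. Taking $\mathcal E=\{Q_t(\theta)\ge t\delta^2/4\}$ proves (a).

For (b), by (EC.8) we may assume $\mathbf E_\theta Q_t(\theta)\le\sqrt t$. Put $h=t^{-1/4}$. For $p\in\mathcal P$,
$$|\lambda(p,s;\vartheta)-\lambda(p,s;\theta)|\le h|F(s;\theta)u|+Mh|p-p^*(s;\theta)|+Mh^2.$$
All outcome probabilities are bounded below. So the divergence in one period is at most $M$ times the square of the left side, and it is zero at $p^\infty$. By the chain rule,
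$$\mathrm{KL}\le M\big(h^2M_0\sqrt t+h^2\sqrt t+th^4\big)=M(M_0+2).$$
Now apply (a). ∎

Take a hidden $u$ satisfying (2), and choose $\kappa\in(0,1]$ with $2\kappa$ below the limit inferior. Since $\partial_sp^*$ is Lipschitz in $\theta$, there is $s_0\in(0,1]$ such that
$$|p^*(s;\theta+hu)-p^*(s;\theta)|\ge(2\kappa-Ms)h\ge\kappa h$$
for $s\le s_0$ and all small $h$.

If $d<\infty$, then $|F(s;\theta)u|\le Ms^d$. With $t=\lfloor k^{2\alpha(d)}\rfloor$, we have $t/k\to0$ and
$$\sum_{v\le t}|F(s_v;\theta)u|^2\le Mt^{2d+1}k^{-2d}\le M\sqrt t.$$
If $d=\infty$, then $F(\cdot;\theta)u\equiv0$ by analyticity, and we take $t=\lfloor s_0k\rfloor$. In both cases Lemma EC.2(b) applies with $\vartheta_k=\theta+t^{-1/4}u$. ∎

## EC.5. Proof of Theorem 3

For $\eta=(\eta_*,\eta_0,\dots,\eta_{\bar d})$, define
$$\bar\lambda(p,s;\theta,\eta)=\lambda\Big(e^{\eta_*}\Big[p-\sum_is^i\eta_i\Big],s;\theta\Big).$$
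Then $\lambda^\xi(\cdot;\theta)=\bar\lambda(\cdot;\theta,\eta)$ with $\eta_*=\beta_*+\zeta^\top\theta$ and $\eta_i=\beta_i+\Xi_i\theta$.

**Step 1: the assumptions persist.** Assumption A1 is an open condition. Assumption A3 persists because $\partial_\theta(\lambda^\xi-\lambda)=O(|\xi|)$. We show that $\bar\lambda$ satisfies A2 for $(\theta,\eta)$ in $\Theta$ times a small closed ball.

Let $z$ range over the ball of radius $\varepsilon_1$ around $z(\theta)$. For small $\varepsilon_1$ and $\eta$, the function $(p-z)^\top\bar\lambda$ is $C^2$-close to $r(\cdot,s;\theta)$, uniformly in $s$ and $\theta$. It is therefore strongly concave on a ball of fixed radius around $p^*(s;\theta)$, and below its maximum by a fixed amount outside that ball. So it has a unique maximizer, which satisfies A2(ii)–(iii) with smaller constants.

Let $\bar X(z)$ be total demand along these maximizers, and let $W$ be minus the Hessian there. Define the convex functions
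$$\Pi(z)=\int_0^1\max_{p\in\mathcal P}(p-z)^\top\bar\lambda\,ds,\qquad\chi(z)=\sup\{z^\top X:AX\le C\}.$$
On the ball, $\nabla\Pi=-\bar X$ and $\nabla^2\Pi=\int JW^{-1}J^\top ds\succeq cI$. By linear programming duality, A2(i) holds for some $\mu\ge0$ with $A^\top\mu=z$ exactly when $\bar X(z)\in\partial\chi(z)$.

At $\eta=0$, the point $z(\theta)$ therefore minimizes $\Pi+\chi$, with an excess of at least $c\varepsilon_1^2/2$ on the boundary of the ball. Changing $\eta$ changes $\Pi$ by $O(|\eta|)$. For small $\eta$, the lower semicontinuous function $\Pi+\chi$ thus has an interior minimizer on the ball, where $\bar X(z)\in\partial\chi(z)$. This proves A2.

In particular, Lemma EC.1 applies to $\lambda^\xi$, and also to $\bar\lambda$ with parameter $(\theta,\eta)$.

**Step 2: a change of variables.** The objects $p^*$, $z$, $W$ and $J=\partial_p\bar\lambda$ depend only on $(\theta,\eta)$. The chain rule gives
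$$\partial_\theta\lambda^\xi=\partial_\theta\bar\lambda+J(p,s)\Big[\Big(p-\sum_is^i\eta_i\Big)\zeta^\top-\sum_is^i\Xi_i\Big].\tag{EC.9}$$
Let $Y_i$ be the $i$th Taylor coefficient at $s=0$ of $J(p^*(s),s)^{-1}F(s)$, and put $Y=[Y_0;\dots;Y_{\bar d}]$. Multiplication by an invertible matrix function preserves orders of vanishing. So the separation order and the hidden vectors can be read from the $Y_i$.

By (EC.9) and Lemma EC.1(a), for $i\le\bar d$,
$$Y_i=Y_i^0(\theta,\eta,\zeta)-\Xi_i,$$
where $Y_i^0$ is locally Lipschitz and is affine in $\zeta$. For fixed $\theta$, the map $\xi\mapsto(\eta,\zeta,Y)$ is therefore a composition of shears and a reflection, and it preserves Lebesgue measure. The inverse map $(\theta,\eta,\zeta,Y)\mapsto\xi$ is locally Lipschitz.

**Step 3: proof of (b).** The matrix $Y$ has $n(\bar d+1)\ge2q$ rows and $q$ columns. Matrices of this size with rank below $q$ form a finite union of manifolds of codimension at least $q+1$.

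Since $\theta$ has dimension $q$, the set of $(\theta,\eta,\zeta,Y)$ with such a $Y$ has Hausdorff dimension at most $\dim\xi-1$. Its locally Lipschitz image in $\xi$-space is null. For $\xi$ outside this image, every $\theta$ has order at most $\bar d$. The bounds in EC.4, Part (a), and compactness of $\Theta$ give the regret bound.

**Step 4: a test for price relevance.** Fix an interior $\theta$, and fix $\eta$. Since $nd^*<q\le n(d^*+1)$, the order is $d^*$ for almost every $Y$.

Fix $Y_0,\dots,Y_{d^*-1}$ and a unit vector $u$ in their common kernel. Put
$$g(p,s)=\partial_\theta\lambda^\xi(p,s;\theta)u,\qquad N(s)=\nabla_p\big[(p-z)^\top g(p,s)\big]\Big|_{p=p^*(s)}.$$
Suppose that (2) fails for $u$. Choose $h\downarrow0$ along which the quotient in (2) tends to zero and $(z(\theta+hu)-z(\theta))/h$ has a limit $\dot z$.

Differentiating the first-order condition along this sequence gives $\dot p(s)=W^{-1}(N-J^\top\dot z)$, with $J$ and $W$ evaluated on the optimal path. Since $\dot p(0)=0$,
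$$\dot z=J(0)^{-\top}N(0),\qquad\dot X=\int_0^1\big[JW^{-1}(N-J^\top\dot z)+g(p^*(s),s)\big]ds.\tag{EC.10}$$
Lemma EC.1(c) then forces $\dot z^\top\dot X=0$.

Now *define* $T=\dot z^\top\dot X$ by (EC.10), whether or not (2) fails. We have shown that $T\ne0$ implies (2).

**Step 5: proof of (a).** The quantity $T$ is a polynomial in the remaining coordinates $(\zeta,Y_{d^*},\dots,Y_{\bar d})$. We show that it is not identically zero.

First change $\zeta$ by $au$, with $a\in\mathbb R$ and $Y$ fixed. By (EC.9), $g(p,0)$ changes by $aJ(p,0)(p-p^*(0))$. So $N(0)$ changes by
$$aJ(0)^\top(p^*(0)-z)=-a\,x^*(0).$$
Since $x^*(0)\ne0$, we can choose $\zeta$ with $\dot z\ne0$.

Next change only $Y_{d^*}$, so that $\Xi_{d^*}u$ changes by a vector $y$. Then $g$ changes by $-s^{d^*}J(p,s)y$. As $d^*\ge1$, the vector $\dot z$ is unchanged.

The identity $(p-z)^\top Jy=y^\top\nabla_pr-y^\top\bar\lambda$ shows that $N$ changes by $s^{d^*}(W+J^\top)y$. Hence $\dot X$ changes by
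$$\Big(\int_0^1s^{d^*}JW^{-1}J^\top ds\Big)y.$$
This matrix is positive definite, so the choice $y=\dot z$ changes $T$. Thus $T\ne0$ almost everywhere.

Consider the set of $(\theta,\xi)$ with $\theta$ interior, order $d^*$, and $T\ne0$ for some hidden $u$. It is the projection of a $\sigma$-compact set, so it is measurable. By Step 2 and Fubini's theorem, for each interior $\theta$ it contains almost every $\xi$. A second use of Fubini's theorem, followed by Theorem 2, proves (a). ∎

## EC.6. Proofs for Examples 1 and 2

**Example 1.** As a function of demand, logit revenue has a negative definite Hessian (see Li and Huh 2011). The first-order conditions give
$$w_i^*(s)=\mu e^{\varepsilon s}+1/b_i+R(s),$$
where $R(s)>0$ is the optimal nominal margin. Assumptions A1–A2 hold uniformly in $\varepsilon$, and $\mu$ is bounded below, by continuity and compactness. Two prices that differ in every coordinate give A3.

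By the envelope theorem,
$$\partial_sw_i^*=\varepsilon\mu e^{\varepsilon s}\Big(1-\sum_lx_l^*\Big)\in[c\varepsilon,M\varepsilon].$$
For $u=(u^a,u^b)$,
$$F(s)u=\big(\operatorname{diag}x^*-x^*x^{*\top}\big)\big(u_i^a-u_i^bw_i^*(s)\big)_{i\le n},$$
and the first factor is uniformly positive definite.

On any window $[\sigma,2\sigma]$, each $w_i^*$ has bounded mean and variance at least $c\varepsilon^2\sigma^2$. Hence $\gamma(\sigma;\theta)\ge c\varepsilon^2\sigma^2$. Splitting $\Gamma_k$ at $t=\lfloor\min\{k,(k/\varepsilon)^{4/5}\}\rfloor$ gives $\Gamma_k\le M\sqrt t$.

For the lower bound, fix an interior $\theta$. Let $u$ move only $(a_1,b_1)$, in the direction $(w_1^*(0),1)$. Then $|F(s)u|\le M\varepsilon s$, so
$$\sum_{v\le t}|F(s_v)u|^2\le M\varepsilon^2t^3/k^2\le M\sqrt t.$$
Since $w_1^*-w_2^*=1/b_1-1/b_2$, moving $\theta$ by $hu$ moves the optimal price by at least $ch$ at every date. Lemma EC.2(b) gives regret at least $c\sqrt t-M$. ∎

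**Example 2.** Here $p^*(s)=(H+H^\top)^{-1}(a+w(s)+H^\top z)$, so its first $n$ derivatives at zero are linearly independent. For $u=(u^a,u^H)$, we have $F(s)u=u^a-u^Hp^*(s)$. If its derivatives of orders $0,\dots,n$ vanish at zero, then $u=0$.

The first-order condition $x^*(0)=H^\top(p^*(0)-z)$ shows that $p^*(0)\ne z$. Choose
$$u^H=(p^*(0)-z)\omega^\top,\qquad u^a=u^Hp^*(0),$$
with $\omega$ scaled so that $|u|=1$. The derivatives of $F(s)u$ of order below $n$ vanish at zero. So the order is $n$, and $u$ is hidden.

If (2) fails, differentiating the first-order condition along a subsequence gives $H^\top\dot z=|p^*(0)-z|^2\omega$. Constraints that are slack at $\theta$ stay slack nearby, so $\dot z$ lies in the span of the binding rows. This contradicts the stated condition. Theorem 2 and compactness of $\Theta$ finish the proof. ∎

## EC.7. Proof of Theorem 4

Put $t_*=k^{2f/(2f+1)}$ and $\sigma_j=t_j/k$. We may assume that $k$ is large.

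**Step 1: the control.** Use the segments $j$ with $t_j\ge t_*$ and $t_{j+1}\le\bar sk$, where the constant $\bar s\le1/2$ is chosen in Step 2. Before them, post any price in $\mathcal P$.

Divide segment $j$ into $2f+2$ equal intervals. In each of the $f+1$ odd-numbered intervals, run
$$L_j=\Big\lceil\frac{\sqrt{t_j}\,\sigma_j^{-f}}{8\ell(f+1)}\Big\rceil$$
cycles. They fit, because
$$\sqrt{t_j}\,\sigma_j^{-f}=t_*(t_*/t_j)^{f-1/2}\le t_j.\tag{EC.11}$$
In the other periods post $p^*(s_t;\hat\theta_{j-1})$, using an arbitrary estimate in the first segment.

For each odd-numbered interval and each exploration price, sum the $L_j$ residuals $D_t-\lambda(p_t,s_t;\vartheta)$. Let $\hat\theta_j$ minimize the largest norm of these sums over $\vartheta\in\Theta$. After the last segment, run Stage 2 with the last estimate. Apply the stock-out rule throughout.

**Step 2: estimation.** Fix $\vartheta$ and put $h=|\vartheta-\theta|$. By A3($f$), some coordinate $g(s)$ of some difference $\lambda(\tilde p^i,s;\vartheta)-\lambda(\tilde p^i,s;\theta)$ satisfies
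$$\max_{l\le f}|g^{(l)}(0)|\ge ch,\qquad\sup|g^{(f+1)}|\le Mh.$$
By the intermediate value theorem, the average of $g$ over its sampling dates in the $l$th odd-numbered interval equals $g(\sigma_ja_l)$. The $f+1$ points $a_l\in[1,2]$ are at least $1/(2f+2)$ apart.

Their Vandermonde matrix has a uniformly bounded inverse. With Taylor's formula, this gives
$$\max_l|g(\sigma_ja_l)|\ge c\sigma_j^fh-M\sigma_j^{f+1}h\ge c'\sigma_j^fh,$$
provided that $\bar s$ is small enough.

Ignore the stock-out rule. At $\theta$, each residual sum has second moment at most $L_j$. Comparing the criterion at $\hat\theta_j$ and at $\theta$ yields
$$\mathbf E|\hat\theta_j-\theta|^2\le\frac M{L_j\sigma_j^{2f}}.$$

**Step 3: proof of (a).** By (EC.11) and $f\ge1$,
$$\mathbf EQ_\tau\le Mt_*+M\sum_j\Big(L_j+\frac{t_j}{L_j\sigma_j^{2f}}\Big)\le Mt_*+M\sum_j\Big(1+t_*(t_*/t_j)^{f-1/2}\Big)\le Mt_*.$$
The last segment has $\sigma_j>\bar s/4$, so $k\mathbf E|\hat\theta-\theta|^2\le M\sqrt k$. Lemma 1 gives (a).

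**Step 4: proof of (b).** Put $t=\lfloor t_*\rfloor$. By Taylor's formula, $|\lambda(p,s;\vartheta)-\lambda(p,s;\theta)|\le Ms^f$ for all $p\in\mathcal P$. Under any control, the divergence over the first $t$ periods is therefore at most $Mt(t/k)^{2f}\le M$.

Since $t/k\to0$, the two optimal paths stay a fixed distance $\delta\in(0,1]$ apart during these periods. Lemma EC.2(a) gives regret at least $ct_*-M$. ∎
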